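# A FEW NEGATIVE EXAMPLES MAKE SIGMOID TRAINING HARD

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks are often trained to recognize a rare event, so that almost all training examples have the same desired output. We ask whether training becomes easy when only a constant number $r$ of the examples are negative. For the 3-node network of linear threshold units it does, for every $r$. We show that for the standard sigmoid function it does not. Training a 3-node sigmoid network on binary inputs under Šíma's output separation condition (e.g. with zero output threshold) is NP-hard for $r=4$, while every training set with $r\le 3$ has a solution. Without the condition, every training set with $r\le4$ has a solution, and the problem is NP-hard for $r=16$. For each fixed number $k\ge 2$ of hidden nodes and unrestricted real weights, training is NP-hard for some constant $r$. On the other hand, one additional hidden node allows all such solvable instances to be learned in polynomial time.

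## 1 Introduction

In many applications of neural networks, such as fault detection or diagnosis, normal cases are plentiful and only a handful of exceptions have been recorded. One expects such a task to be easy, because the network only has to decide how to treat each of the few exceptions.

The classical hardness results agree with this expectation. Blum and Rivest (1992) showed that training a 3-node network of linear threshold units is NP-complete (see also Megiddo, 1988). Their reduction hides a set-splitting problem in the distribution of the negative examples between two hidden nodes, and $r$ negative examples have only $2^r$ distributions. Šíma (1996) carried the reduction over to the sigmoid function used in back-propagation. He needed a constraint on the output neuron, the output separation condition, and asked whether it can be removed. The obstacle that he named was the lack of a sigmoid analogue of the 'gadget' by which Blum and Rivest control the output neuron.

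Later work on small sigmoid networks dealt with a classification margin and bounded output weights (Hammer, 1998), with the quadratic error (Jones, 1997; Šíma, 2002), and with approximate learning (DasGupta and Hammer, 2005). For architectures that grow with the instance, training is complete for existential theories of the reals (Abrahamsen et al., 2021; Bertschinger et al., 2023; Hankala et al., 2023). For piecewise linear units, the complexity has been studied for bounded input dimension (Froese and Hertrich, 2023) and bounded admissible error (Myrisiotis, 2026). We know of no hardness result for such networks in which one of the two classes has bounded size.

We prove such results for sigmoid networks with binary inputs. For the 3-node network with $r$ negative examples they are as follows.

| node function | output neuron | easy | NP-hard |
|---|---|---|---|
| linear threshold | arbitrary | every fixed $r$ | — |
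| sigmoid | separation condition | $r\le3$ | $r\ge4$ |
| sigmoid | arbitrary | $r\le4$ | $r\ge16$ |

Thus the smoothness of the node function is itself a source of hardness. A curved decision boundary has a different tangent near each negative example. The directions of four tangents have a cross ratio, and this single real number can encode the solution of a set-splitting problem.

We also construct the missing gadget for any number $k\ge2$ of hidden nodes. It yields NP-hardness with a constant number of negative examples for every fixed $k$, with no assumption on the weights or the margin. Even without the bound on $r$, this removes the separation condition from Šíma's theorem and extends the theorem to each fixed width.

## 2 Training Problem with Few Negative Examples

We consider a network with $n$ binary inputs, $k\ge 2$ hidden nodes and one output node. The weights and biases of the hidden nodes form an arbitrary affine map $z=(z_1,\ldots,z_k):\mathbb R^n\to\mathbb R^k$. The output is $\sigma(u_0+\sum_l u_l\sigma(z_l(x)))$, where $\sigma(t)=1/(1+e^{-t})$.

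A training set consists of *positive* and *negative* examples from $\{0,1\}^n$. The network is *consistent* with it if the output is at least $\frac12$ on the positive examples and less than $\frac12$ on the negative ones. Equivalently, $z$ maps exactly the positive examples into the closed *decision region*

$$K=\Big\{z\in\mathbb R^k : u_0+\sum_{l=1}^k u_l\sigma(z_l)\ge0\Big\}.$$

The *training problem* TP$(k,r)$ asks whether a given training set with at most $r$ negative examples has a consistent network. The numbers $k,r$ are fixed and $n$ is a part of the instance.

For $I\subseteq\{1,\ldots,k\}$ put $c_I=u_0+\sum_{l\in I}u_l$. Multiplication by $\prod_l(1+e^{z_l})$ shows that $z\in K$ iff

$$\sum_I c_I\exp\Big(\sum_{l\in I}z_l\Big)\ge0. \tag{1}$$

For $k=2$ we obtain the *3-node network* and write $z=(W,V)$. The *output separation condition* (OSC) excludes the case that two of the four numbers $c_I$ are positive and two are negative. It holds whenever $u_0=0$.

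**Lemma 1** *(a) If at most one $c_I$ is positive, then $K$ is convex. If at most one $c_I$ is negative, then the complement of $K$ is convex.*

*(b) If $k=2$ and neither $K$ nor its complement is convex, then the OSC fails, and in suitable affine coordinates $K=\{V\ge f(W)\}$, where $f'$ is even and strictly decreasing in $|W|$.*

**Proof:** (a) Divide (1) by the exponential whose coefficient may have the exceptional sign. The left side becomes concave in the first case and convex in the second.

(b) By (a), two coefficients are positive and two are negative. Since $c_\emptyset+c_{\{1,2\}}=c_{\{1\}}+c_{\{2\}}$, we may exchange and negate the coordinates so that the negative ones are $c_\emptyset,c_{\{1\}}$. Then (1) reads

$$V\ge f(W)=\ln\big(|c_\emptyset|+|c_{\{1\}}|e^W\big)-\ln\big(c_{\{2\}}+c_{\{1,2\}}e^W\big).$$

After a shift and possibly a reflection of $W$,

$$f'(W)=\sigma(W+\beta)-\sigma(W-\beta)=\frac{\sinh\beta}{\cosh\beta+\cosh W}$$

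with $\beta\ge0$. Here $\beta\ne0$ because $K$ is not a half-plane. □

We call a closed convex set *round* if its boundary is non-empty, smooth and of positive Gaussian curvature. We will use the decision regions

$$K_*=\{e^W+2e^{W-V}\le1\},\qquad K_k=\Big\{\sum_{l=1}^k\sigma(z_l)\le\tfrac13\Big\} \tag{2}$$

of the output weights $(0,-2,1)$ and $(1,-3,\ldots,-3)$. Both are round, because the defining functions have positive definite Hessians and non-zero gradients on them.

## 3 Training with Four Negative Examples Is Hard

We reduce from the NP-complete *Set-Splitting problem* (SSP) (Garey and Johnson, 1979). An instance is a non-empty collection $\mathcal C$ of subsets of $\{1,\ldots,s\}$. It asks for a 2-colouring in which every $C\in\mathcal C$ receives both colours.

**Theorem 1** *TP$(2,4)$ for networks satisfying the OSC is NP-hard. The same holds if we require $u_0=0$, or if we fix $(u_0,u_1,u_2)=(0,-2,1)$.*

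If $K$ is convex, each negative example is separated from all positive ones by a linear form on $\mathbb R^k$. Our first lemma shows that it is already hard to decide whether $k+2$ such forms exist. We prove it for general $k$ for later use.

**Lemma 2** *Fix $k\ge2$. From an SSP instance one can construct in polynomial time an index set $J$, vectors $q_1,\ldots,q_{k+2}\in\{0,1\}^J$ whose sum has only even entries, and sets $P_i\subseteq\{0,1\}^J\setminus\{q_i\}$ with the following property. The instance is solvable iff there are a linear map $\varphi:\mathbb R^J\to\mathbb R^k$ and linear forms $\ell_1,\ldots,\ell_{k+2}$ on $\mathbb R^k$ such that*

$$\ell_i(\varphi(p-q_i))>0\qquad p\in P_i,\quad i=1,\ldots,k+2. \tag{3}$$

*In the solvable case the forms can be chosen non-zero and so that some $e\in\mathbb R^k$ satisfies $\ell_{k+2}(e)=0$ and $\ell_i(e)>0$ for $i\le k+1$.*

**Proof:** *Step 1: one quadratic inequality.* This step is a variant of the reductions of Pardalos and Vavasis (1991) and Matsui (1996). Take real unknowns $h,\alpha_j,\beta_j$ ($j=1,\ldots,s$) and put

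$$A_j=\sum_{i\le j}4^i\alpha_i,\qquad A=A_s,\qquad B=\sum_{j}\big(2\cdot4^j\beta_j+16^j\alpha_j\big)-\frac h4 .$$

Consider the linear system

$$\begin{gathered}
0<\alpha_j<h,\qquad \beta_j>0,\qquad \beta_j>A_{j-1}-\tfrac13 4^j(h-\alpha_j),\\
\tfrac12 h<\sum_{j\in C}\alpha_j<\big(|C|-\tfrac12\big)h\qquad C\in\mathcal C .
\end{gathered} \tag{4}$$

We claim that the SSP instance is solvable iff (4) has a solution with $Bh<A^2$. By homogeneity let $h=1$.

Combining the two lower bounds on $\beta_j$ with weights $1-\alpha_j$ and $\alpha_j$ gives $\beta_j>\alpha_jA_{j-1}-\frac13 4^j\alpha_j(1-\alpha_j)$. Since $A^2=\sum_j(2\cdot4^j\alpha_jA_{j-1}+16^j\alpha_j^2)$, we obtain

$$B+\tfrac14-A^2>\tfrac13\sum_j16^j\alpha_j(1-\alpha_j)\ge\sum_j\alpha_j(1-\alpha_j).$$

If $B<A^2$, it follows that $\sum_j\min(\alpha_j,1-\alpha_j)<\frac12$. By (4), rounding the $\alpha_j$ then splits every $C$.

Conversely, a splitting $\alpha\in\{0,1\}^s$ with $\beta_j=\alpha_jA_{j-1}$ satisfies the second line of (4) strictly and the first line weakly. It has $B=A^2-\frac14$ and $A\ge4$. A small perturbation solves (4) with $B<A^2$ and $A>1$.

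*Step 2: one unknown linear form.* From now on the unknowns are vectors in $\mathbb R^k$. Let $y_1,\ldots,y_k$ be the coordinates, let $y_{k+1}=-(y_1+\cdots+y_k)$, and let $y_{k+2}=\sum_{i\le k}\lambda_iy_i$ have unknown real coefficients.

Regard each of $h,\alpha_j,\beta_j$ as the first coordinate of its own vector unknown and impose (4). For each open orthant except the negative one, add an unknown constrained to lie in it. Add two more unknowns, constrained to be smaller in every coordinate than

$$(-h,A,0,\ldots,0)\qquad\text{and}\qquad(A,-B,0,\ldots,0),$$

respectively. Require $y_{k+2}>0$ on these $2^k+1$ added unknowns.

In a solution all $\lambda_i$ are positive. Otherwise $y_{k+2}\le0$ on the orthant whose positive coordinates are those with $\lambda_i\le0$. Hence $\lambda_2A>\lambda_1h$ and $\lambda_1A>\lambda_2B$, which gives $Bh<A^2$. Conversely, the solution from Step 1 extends with

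$$\lambda=(\rho,1,\ldots,1),\qquad \max(1,B/A)<\rho<A. \tag{5}$$

Every constraint not involving $y_{k+2}$ can be written as $\sum_{i\le k}y_i(L_i)<0$, where the $L_i$ are integer combinations of the unknowns. Using a new unknown $\omega$, replace it by the equivalent constraints $y_i(\omega-L_i)>0$ ($i\le k$) and $y_{k+1}(\omega)>0$. Denote all the vector unknowns by $\zeta_1,\ldots,\zeta_N$. The system now consists of inequalities $y_{k+2}(\zeta_j)>0$ and of inequalities

$$y_i\Big(\sum_jm_j\zeta_j\Big)>0\qquad i\le k+1,\quad m_j\in\mathbb Z. \tag{6}$$

*Step 3: binary coefficients.* For a set $X$ of unknowns let $[X]$ denote their sum. We replace (6) by inequalities of the form $y_i([X])>0$.

Add disjoint sets $F_1,\ldots,F_{k+1}$ of seven new unknowns each. To *balance* a set $X$ means to impose

$$y_i([X\cup\{d\}])>0\qquad\text{for all } i\le k+1,\ d\in\bigcup_{l\ne i}F_l .$$

Balance the empty set. In any solution the numbers $\varepsilon_i=\min\{y_i(d):d\in\bigcup_{l\ne i}F_l\}$ are then positive. Put $\varepsilon=\sum_i\varepsilon_i$ and $\|v\|=\max_{i\le k+1}|y_i(v)|$. A balanced $X$ satisfies $y_i([X])>-\varepsilon_i$, whether or not the minimizing $d$ belongs to $X$. As $y_1+\cdots+y_{k+1}=0$, it follows that $\|[X]\|<\varepsilon$. The same identity and the definition of $\varepsilon_i$ give

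$$y_i([F_i])\le-7(\varepsilon-\varepsilon_i),\qquad y_i([F_l])\ge7\varepsilon_i\quad(l\ne i). \tag{7}$$

Choose $L$ of polynomial size such that, for every coefficient in (6), the number $-m_j$ is a sum of distinct powers $(-2)^t$ with $0\le t\le L$. Let $M$ be the least even integer with $2^M\ge N2^{L+2}$. For each $X$ among $\{\zeta_1\},\ldots,\{\zeta_N\},F_1,\ldots,F_{k+1}$ add unknowns $g_{X,t},g'_{X,t}$ ($0\le t\le M+1$), and balance the sets

$$X\cup\{g_{X,0}\},\quad X\cup\{g'_{X,0}\},\quad\{g_{X,t},g'_{X,t},g_{X,t+1}\},\quad\{g_{X,t},g'_{X,t},g'_{X,t+1}\}\quad(t\le M).$$

By induction on $t$,

$$\|g_{X,t}+(-2)^t[X]\|<(2^{t+1}-1)\varepsilon, \tag{8}$$

and likewise for $g'_{X,t}$.

Given an inequality (6), let $Y$ consist of all $g_{\{\zeta_j\},t}$ such that $(-2)^t$ occurs in the expansion of $-m_j$. Pick any $l\le k+1$ with $l\ne i$, and replace (6) by

$$y_i\big([Y]+g_{F_l,M}+g_{F_i,M+1}\big)>0. \tag{9}$$

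By (8), $\|[Y]-\sum_jm_j\zeta_j\|<N2^{L+2}\varepsilon\le2^M\varepsilon$. The last two terms in (9) compensate for this error, since (7) and (8) give

$$y_i(g_{F_l,M}+g_{F_i,M+1})<-7\cdot2^M\varepsilon_i-14\cdot2^M(\varepsilon-\varepsilon_i)+6\cdot2^M\varepsilon\le-2^M\varepsilon .$$

So (9) implies (6).

Conversely, suppose that the system of Step 2 is solved. For $\eta>0$ give all members of $F_l$ the value $f_l$ determined by $y_i(f_l)=\eta$ for $i\le k+1$, $i\ne l$. Then $y_l(f_l)=-k\eta$. Put $g_{\{\zeta_j\},0}=-\zeta_j$, $g_{F_l,0}=-[F_l]+f_l/(2k)$, and $g_{X,t}=g'_{X,t}=(-2)^tg_{X,0}$. Each balanced set either has sum $0$ and avoids all $F_l$, or has sum $f_l/(2k)$ and meets only $F_l$. In both cases its inequalities hold. For small $\eta$, (9) follows from (6).

*Step 4: binary vectors.* It remains to enforce the relation $y_1+\cdots+y_{k+1}=0$. Let $\delta_2=\delta_{k+2}=-1$ and let all other $\delta_i$ be $1$. The set $J$ consists of the vector unknowns and of all $\tau\in\{-1,1\}^{k+1}$ other than $\pm(\delta_1,\ldots,\delta_{k+1})$.

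The entry of $q_i$ at each unknown is $(1-\delta_i)/2$. For $i\le k+1$ its entry at $\tau$ is $(1-\tau_i)/2$, and the entry of $q_{k+2}$ at $\tau$ is chosen to make the sum even. For each inequality $y_i([X])>0$ of our system, $P_i$ contains $q_i$ with the entries in $X$ flipped. For $i\le k+1$ and each $\tau\in J$, it also contains $q_i$ with the entry $\tau$ flipped.

Identify each unknown with its column of $\varphi$, and denote the column at $\tau$ by $\varphi_\tau$. Then (3) consists of the inequalities

$$\delta_i\ell_i([X])>0\qquad\text{and}\qquad\tau_i\ell_i(\varphi_\tau)>0 . \tag{10}$$

Suppose that (10) holds, and take any non-trivial relation $\sum_{i\le k+1}\mu_i\ell_i=0$. Evaluating it at $\varphi_\tau$ shows that no $\tau\in J$ has $\tau_i\mu_i\ge0$ for all $i$. Thus all $\mu_i$ are non-zero, with signs $\pm(\delta_1,\ldots,\delta_{k+1})$. As this holds for every relation, $\ell_1,\ldots,\ell_k$ are independent. The forms $y_i=|\mu_i|\delta_i\ell_i$ ($i\le k+1$) and $y_{k+2}=-\ell_{k+2}$ therefore give a solution of our system, and the SSP instance is solvable.

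Conversely, take the solution with (5) and put $\ell_i=\delta_iy_i$. The forms $y_1,\ldots,y_{k+1}$ attain every non-constant pattern of strict signs, so suitable $\varphi_\tau$ exist. Finally, $e=(1,2-k-\rho,1,\ldots,1)$ has the required property, because $y_{k+1}(e)=\rho-1$ and $y_{k+2}(e)=0$. □

The next two lemmas turn a solution of (3) into a network. Let $K$ be round. A non-zero linear form $\ell$ is *inward* at $b\in\partial K$ if it attains its minimum over $K$ at $b$. In that case $\ell(v)>0$ implies that $b+\eta v$ is interior to $K$ for all small $\eta>0$. By positive curvature, every form close to $\ell$ is inward at a point close to $b$, and the midpoint of two distinct boundary points is interior.

**Lemma 3** *Let $K$ be round and let the SSP instance be solvable. There are distinct $b,b'\in\partial K$ such that (3) has solutions in which $\ell_{k+2}$ is inward at $b'$ and $\ell_1,\ldots,\ell_{k+1}$ are inward at points arbitrarily close to $b$.*

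**Proof:** Choose $b,b'$ with independent inward forms $\nu,\nu'$. Take the solution and the vector $e$ from Lemma 2, and a form $\chi$ with $\chi(e)=1$. Let $\Psi$ be an automorphism of the dual space with $\Psi\chi=\nu$ and $\Psi\ell_{k+2}=\nu'$. For $\eta>0$, the map

$$\ell\mapsto\ell(e)\nu+\eta\Psi(\ell-\ell(e)\chi)$$

is an automorphism too. It preserves (3) if $\varphi$ is changed accordingly. It sends $\ell_{k+2}$ to $\eta\nu'$, and the images of the other $\ell_i$ tend to positive multiples of $\nu$ as $\eta\to0$. □

**Lemma 4** *Let the inputs be divided into anchors and data inputs, and let the negative examples $n_j$ have linearly independent anchor parts. Let $K$ be round, let $b_j\in\partial K$, and let $\varphi$ be a linear map from the data parts to $\mathbb R^k$. Suppose that each positive example can be written as $\sum_j\theta_jn_j+v$, where $\sum_j\theta_j=1$, the vector $v$ vanishes on the anchors, and $\sum_j\theta_jb_j+\eta\varphi(v)$ is interior to $K$ for all small $\eta>0$. Then for any prescribed biases $z(0)$ there is a consistent $z$.*

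**Proof:** Fix a small $\eta$ and give the data inputs the weights $\eta\varphi$. The anchor weights can be chosen to give the $z(n_j)$ arbitrary values. Take $z(n_j)\notin K$ sufficiently close to $b_j$. □

We must also exclude networks in which the complement of $K$ is convex. A *quadruple* consists of binary vectors $n_0,n_1,n_2,n_3$ whose sum has only even entries. Its *companions* are the binary vectors

$$o_a=\tfrac12(n_0+n_1+n_2+n_3)-n_a\qquad a=1,2,3 .$$

They satisfy $o_a+o_b=n_0+n_c$ whenever $\{a,b,c\}=\{1,2,3\}$. For example, the linearly independent vectors

$$1000,\quad1011,\quad1101,\quad1110 \tag{11}$$

form a quadruple with the companions $1100$, $1010$, $1001$.

**Lemma 5** *For every quadruple and every affine function $W$ there is an ordering $a,b,c$ of $1,2,3$ such that $W(o_a)$ and $W(o_b)$ lie in the closed interval between $W(n_0)$ and $W(n_c)$. If a 3-node network classifies the quadruple as negative and its companions as positive, then the complement of $K$ is not convex.*

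**Proof:** Two of the three numbers $W(o_a)-W(n_0)$ have a non-negative product. Their sum is $W(n_c)-W(n_0)$, where $c$ is the third index. This proves the first claim.

Apply it to the first coordinate of $z$. The points $z(o_a),z(o_b)$ then arise from two points of the segment $[z(n_0),z(n_c)]$ by opposite shifts parallel to the $V$-axis. If the complement of $K$ were convex, it would contain this segment. Since the output is monotone in $V$, it would also contain one of the shifted points. □

**Proof of Theorem 1:** Apply Lemma 2 with $k=2$ and write $q_0=q_4$, $P_0=P_4$. We use four anchors and the data inputs $J$. The negative examples $n_0,\ldots,n_3$ have the anchor parts (11) and the data parts $q_0,\ldots,q_3$, so they form a quadruple. The positive examples are its three companions, and all vectors obtained from some $n_i$ by replacing $q_i$ with a member of $P_i$.

Let the SSP instance be solvable, and use the region $K_*$. Lemma 3 gives a solution of (3) whose forms are inward at $b_0=b'$ and at points $b_1,b_2,b_3$ close to $b$. The affine combinations of these points that correspond to the companions are close to $(b+b')/2$, and hence interior. The other positive examples satisfy the assumption of Lemma 4 by (3). So there is a consistent network with the output weights $(0,-2,1)$.

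Conversely, let a consistent network satisfy the OSC. By Lemmas 1 and 5, $K$ is convex. Separate each $z(n_i)$ strictly from $K$ by a linear form. These forms and the weights of the data inputs solve (3), so the SSP instance is solvable. □

The weights of the first hidden node and the differences between the weights of the two hidden nodes are independent unknowns. Exponentiating them in the inequality for $K_*$ sharpens Šíma's application to nonlinear programming.

**Corollary 1** *Given collections $\mathcal J_0,\mathcal J_1$ of subsets of $\{0,\ldots,n\}$ with $|\mathcal J_0|=4$, it is NP-hard to decide whether there are positive reals $\xi_i,\eta_i$ such that $\prod_{i\in I}\xi_i+\prod_{i\in I}\eta_i$ is at most $1$ for all $I\in\mathcal J_1$ and greater than $1$ for all $I\in\mathcal J_0$.*

## 4 Removing the Output Separation Condition

Without the OSC the decision boundary may have an inflection point, and a negative example need not be separable from $K$ by a line. We show that each quadruple can be made to contain one example for which a line still suffices.

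**Theorem 2** *TP$(2,16)$ is NP-hard for networks with arbitrary real weights.*

**Proof:** Apply Lemma 2 with $k=2$. The negative examples form four quadruples, numbered $i=1,\ldots,4$. Each has the patterns (11) on four anchors of its own and zeros on the other twelve.

The data inputs are divided into $6^4$ blocks, each a copy of $J$. There is one block for each way of *selecting* two members from every quadruple. In a block, the selected members of the $i$th quadruple carry $q_i$ and the other two carry its complement. Consequently, each companion of this quadruple also carries $q_i$ or its complement in every block.

All companions are positive. Further, take any block, any $i$ and any $p\in P_i$. In a companion or a selected member of the $i$th quadruple, flip those entries of this block in which $p$ differs from $q_i$. All vectors obtained in this way are positive.

Let the SSP instance be solvable. By Lemma 3, (3) has a solution with $\ell_i$ inward at $b_i\in\partial K_*$. Choose $b_i'\in\partial K_*$, $b_i'\ne b_i$, so close to $b_i$ that an inward form at $b_i'$ can replace $\ell_i$ in (3). In Lemma 4 use $\varphi$ on every block, assign $b_i$ to the member $n_0$ of the $i$th quadruple, and assign $b_i'$ to its other three members. The companions correspond to the interior point $(b_i+b_i')/2$, so the lemma gives a consistent network.

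Conversely, take a consistent network. If $K$ is convex, any block yields a solution of (3), as in Theorem 1. Otherwise, by Lemmas 1 and 5, we may assume that $K=\{V\ge f(W)\}$ with $f$ as in Lemma 1(b).

Fix $i$, and take the pairs $n_0,n_c$ and $o_a,o_b$ that Lemma 5 provides for the $i$th quadruple and this coordinate $W$. Their images have a common midpoint $(m,\bar V)$. Let the negative pair have the $W$-coordinates $m\pm t_0$, where $t_0\ge0$. Put $\gamma(t)=f(m+t)+f(m-t)$. Any two points of $K$ with this midpoint and with the $W$-coordinates $m\pm t$, $t\ge 0$, satisfy

$$\gamma(t)\le2\bar V<\gamma(t_0). \tag{12}$$

On $t\ge0$, the function $\gamma$ is non-increasing if $m\ge0$ and non-decreasing if $m\le0$. The pair $o_a,o_b$ has $t\le t_0$, so (12) forces $m<0$. Then (12) gives $t<t_0$ for *every* such pair in $K$. Denote by $n_i^*$ the member of the negative pair with the $W$-coordinate $w_i=m-t_0<0$.

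Choose a block in which, for all four $i$, the example $n_i^*$ is selected and the other member of its pair is not. Let $\varphi$ consist of the weights of this block. Again fix $i$, take $p\in P_i$, and put $v=(v_W,v_V)=\varphi(p-q_i)$.

The companions $o_a,o_b$ are complementary on this block. Flipping therefore moves the image of one by $v$ and the image of the other by $-v$. Both the original and the flipped pair lie in $K$ and have the midpoint $(m,\bar V)$. Hence $|v_W|<2t_0$, and

$$w_i+v_W<m+t_0<-w_i .$$

We have $f'\le f'(w_i)$ to the left of $w_i$ and $f'\ge f'(w_i)$ on $[w_i,-w_i]$. So the tangent at $w_i$ lies on or below $f$ throughout $(-\infty,-w_i]$. Since $z(n_i^*)\notin K$ and $z(n_i^*)+v\in K$, it follows that

$$v_V>f(w_i+v_W)-f(w_i)\ge f'(w_i)v_W .$$

Thus the forms $\ell_i(v)=v_V-f'(w_i)v_W$ solve (3), and the SSP instance is solvable. □

## 5 Any Fixed Number of Hidden Nodes

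**Theorem 3** *For every $k\ge2$ there is a constant $r(k)$ such that TP$(k,r(k))$ is NP-hard for networks with arbitrary real weights.*

We need a finite training set that forces $K$ to be convex. We first obtain one for real inputs, against the larger class of all exponential sums with $2^k$ terms. Tverberg's theorem will then transfer it to binary inputs. Analytic continuation was used to identify sigmoid networks from their exact outputs by Fefferman (1994), and limits of exponential sums are classical in approximation theory (Braess, 1986).

For the region $K_k$, the left side of (1) is

$$G(x)=\sum_I(1-3|I|)\exp\Big(\sum_{l\in I}x_l\Big).$$

Its zero set is $Z=\partial K_k$.

**Lemma 6** *There is a finite set $\Gamma\subseteq\mathbb Q^k\setminus Z$ with the following property. Let $E(x)=\sum_{a=1}^{2^k}\kappa_ae^{\lambda_a\cdot x}$ with arbitrary $\kappa_a\in\mathbb R$, $\lambda_a\in\mathbb R^k$. If $E$ and $G$ are negative at the same points of $\Gamma$, then exactly one $\kappa_a$ is positive.*

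**Proof:** Suppose not. Enumerate $\mathbb Q^k\setminus Z$, and let $E_t$ be a counterexample for the first $t$ points. We pass to subsequences freely.

*Step 1: a limit that vanishes on a piece of $Z$.* We may assume that each difference $\lambda_{t,a}-\lambda_{t,a'}$ either converges or tends to infinity in norm. Convergence divides the indices into clusters. The terms of a cluster may be assumed to have identically zero sum either for all $t$ or for none, and we discard the clusters of the first kind. At least one cluster remains. Write the sum over a remaining cluster $\Omega$ as

$$e^{\psi_{t,\Omega}(x)}H_{t,\Omega}(x),$$

where $\psi_{t,\Omega}$ is affine and its linear part is given by a fixed term of $\Omega$. The exponents $\mu_{t,a}$ of the exponential sum $H_{t,\Omega}$ then converge to some $\mu_a$. For every direction $v$,

$$\prod_{a\in\Omega}(\partial_v-\mu_{t,a}\cdot v)\,H_{t,\Omega}=0. \tag{13}$$

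For the coordinate directions these are monic ordinary differential equations. They determine $H_{t,\Omega}$ from its derivatives at $0$ of order less than $|\Omega|$ in each variable, and the dependence on these derivatives and on the $\mu_{t,a}$ is continuous. Choose the constant term of $\psi_{t,\Omega}$ so that the vector of these derivatives has length one. Then we may assume that $H_{t,\Omega}$ converges, locally uniformly with all derivatives, to a non-zero function $H_\Omega$.

The limit equations for the coordinate directions show that

$$H_\Omega(x)=\sum_\mu R_\mu(x)e^{\mu\cdot x}$$

with non-zero polynomials $R_\mu$. The limit equation for a generic direction shows that each $\mu$ is one of the $\mu_a$, $a\in\Omega$.

For two different clusters, the coefficient vector of $\psi_{t,\Omega}-\psi_{t,\Omega'}$ tends to infinity, and we may assume that its direction converges. Outside finitely many hyperplanes, all these differences therefore tend to $\pm\infty$ locally uniformly. The curved surface $Z$ is not covered by these hyperplanes. Hence there are a ball $U$ centred on $Z$ and a cluster $\Omega$ such that $e^{-\psi_{t,\Omega}}E_t\to H=H_\Omega$ on $U$. By the choice of $E_t$ and by continuity, $HG\ge0$ on $U$. As $G$ changes sign across $Z$, we get $H=0$ on $Z\cap U$.

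*Step 2: continuation to complex arguments.* In the variables $y_l=\sigma(x_l)$, the surface $Z$ is an open subset of the real part of the connected complex manifold

$$\Big\{y\in\mathbb C^k:\ \sum_l y_l=\tfrac13,\quad y_l\notin\{0,1\}\text{ for all }l\Big\}.$$

The functions $x_l=\ln y_l-\ln(1-y_l)$ continue analytically along all paths in it. The $2k$ removed hyperplanes are distinct. So a loop around $y_l=0$ alone adds $2\pi\mathrm i$ to $x_l$ and leaves the other coordinates unchanged. Therefore

$$H(x+2\pi\mathrm i\,m)=0\qquad x\in Z\cap U,\quad m\in\mathbb Z^k .$$

Group the exponents of $H$ into classes modulo $\mathbb Z^k$. Different classes give different characters $m\mapsto e^{2\pi\mathrm i\mu\cdot m}$, and different characters of $\mathbb Z^k$ are linearly independent over the polynomials in $m$. Thus each class $\Lambda$ satisfies

$$\sum_{\mu\in\Lambda}R_\mu(w)e^{\mu\cdot x}=0\qquad x\in Z\cap U,\quad w\in\mathbb C^k .$$

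Fix a class and a real $w$ at which no $R_\mu$ vanishes. After multiplication by an exponential, the left side is a polynomial $Q$ in $\xi_l=e^{x_l}$ that is divisible by no $\xi_l$. It has $|\Lambda|\le2^k$ terms.

*Step 3: counting terms.* As a polynomial in $\xi$, the function $G$ is irreducible over $\mathbb C$. Indeed, it is multilinear, so a factorization would separate two variables $\xi_l,\xi_{l'}$. The coefficients of $1,\xi_l\xi_{l'},\xi_l,\xi_{l'}$ would then satisfy $1\cdot(-5)=(-2)(-2)$. Since $Q$ vanishes on a $(k-1)$-dimensional piece of the real zero set of $G$, it is divisible by $G$.

The Newton polytope of a product is the Minkowski sum of those of the factors. The Newton polytope of $G$ is the unit cube, so the normal fan for $Q$ refines the fan of the $2^k$ orthants. As $Q$ has at most $2^k$ terms, the two fans coincide. So the exponents of $Q$ are precisely the vertices of a box $\prod_l[0,d_l]$ with $d_l\ge1$.

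It follows that $Q$ is unchanged when each $\xi_l$ is multiplied by a $d_l$th root of unity. These substitutions turn $G$ into $d_1\cdots d_k$ pairwise non-proportional irreducible divisors of $Q$, each of degree one in every variable. Thus $d_1\cdots d_k\le d_l$ for every $l$. Since $k\ge2$, all $d_l$ equal $1$, and $Q$ is a non-zero constant multiple of $G$.

In particular, $H$ has $2^k$ different exponents. So $\Omega$ contains all indices and the limits $\mu_a$ are distinct. By the linear independence of the $e^{\mu_a\cdot x}$, the coefficients of $H_{t,\Omega}$ converge, and the $R_\mu$ are their constant limits. Hence $H=\kappa e^{\mu_0\cdot x}G$ for some $\mu_0$ and $\kappa\ne0$. We have $\kappa>0$ because $HG\ge0$ on $U$. One coefficient of $G$ is positive and all others are negative, so the same holds for $E_t$ with large $t$. This is a contradiction. □

Tverberg's theorem (1966) states that any $(M-1)(d+1)+1$ points of $\mathbb R^d$, not necessarily distinct, can be partitioned into $M$ parts whose convex hulls have a common point.

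**Lemma 7** *There is a finite training set $T_k$ with binary inputs such that some network with the decision region $K_k$ is consistent with $T_k$, and every network with $k$ hidden nodes consistent with $T_k$ has a convex decision region.*

**Proof:** Write the points of $\Gamma$ as $(m-m^0)/D$ with a fixed $m^0\in\mathbb Z^k$, a fixed $D>0$, and $m\in\{0,\ldots,M\}^k$. Take $k$ groups of $(M-1)(2^k+1)+1$ inputs. For a binary vector $x$, let $m_j(x)$ be its number of ones in the $j$th group. The set $T_k$ contains all $x$ with $(m(x)-m^0)/D\in\Gamma$, labelled by the sign of $G$ at that point. It is consistent with $z(x)=(m(x)-m^0)/D$ and the region $K_k$.

Now take any consistent network, and let $w_{lt}$ be the weight from input $t$ to hidden node $l$. Assign to input $t$ the point

$$\Big(\exp\sum_{l\in I}w_{lt}\Big)_I\in\mathbb R^{2^k}.$$

By Tverberg's theorem, the $j$th group splits into $M$ parts, each with a probability distribution, such that the assigned points have the same mean $(\pi_{j,I})_I$ in all $M$ parts. All $\pi_{j,I}$ are positive.

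Given $m$, choose independently one random input from each of the first $m_j$ parts of the $j$th group, for every $j$. Let $x$ be the indicator vector of the chosen inputs, so that $m(x)=m$. The expected value of the left side of (1) at $z(x)$ is

$$\sum_Ic_I\exp\Big(\sum_{l\in I}z_l(0)\Big)\prod_{j=1}^k\pi_{j,I}^{\,m_j}.$$

As a function of $(m-m^0)/D$, this is an exponential sum with $2^k$ terms whose coefficients are positive multiples of the $c_I$. At a point of $\Gamma$, all the vectors $x$ being averaged are examples with the same label. So the sum is negative there iff $G$ is. By Lemma 6 exactly one $c_I$ is positive, and by Lemma 1 the region $K$ is convex. □

**Proof of Theorem 3:** Apply Lemma 2. Use the inputs of $T_k$, further $k+2$ anchors, and the data inputs $J$. Pad the examples of $T_k$ with zeros. Add the negative examples $(0,\mathbf e_i,q_i)$ and the positive examples $(0,\mathbf e_i,p)$, $p\in P_i$, where $\mathbf e_i$ is the $i$th unit vector. The number of negative examples depends only on $k$. Since $T_k$ is fixed, the construction takes polynomial time.

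If the SSP instance is solvable, Lemmas 3 and 4 extend the network of Lemma 7 to the new inputs without changing its biases. Conversely, any consistent network has a convex decision region by Lemma 7. Separating the images of the $k+2$ new negative examples from it gives a solution of (3). □

## 6 When Training Is Easy

The following theorem shows that the number four in Theorem 1 is optimal and that the OSC cannot be omitted there. It also shows that the sigmoid function and the fixed architecture are essential.

**Theorem 4**

*(a) Every instance of TP$(2,3)$ has a solution with $u_0=0$.*

*(b) Every instance of TP$(2,4)$ has a solution, possibly violating the OSC.*

*(c) For each fixed $r$, training the 3-node linear threshold network on binary examples of which at most $r$ are negative takes polynomial time.*

*(d) For fixed $k,r$, there is a polynomial time algorithm which, given a solvable instance of TP$(k,r)$, finds a consistent network with $k+1$ hidden nodes.*

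**Proof:** As usual, no vector carries both labels. Let $S\ne\emptyset$ be the set of negative examples, and let $\mathcal A$ be its affine hull, of dimension $d<|S|$. Some $d$ coordinates determine a point of $\mathcal A$, so $\mathcal A$ contains at most $2^d$ binary vectors.

Compute integer affine equations $g_j=0$ of $\mathcal A$, with $|g_j|\le R$ on the cube for an integer $R\ge1$. Then $g=\sum_j(2R+1)^jg_j$ vanishes on $\mathcal A$ and at no other binary vector. For any affine $h_1,h_2$ and large $L$, the inequalities

$$h_1+Lg<0,\qquad h_2-Lg<0 \tag{14}$$

hold for exactly those binary vectors that lie in $\mathcal A$ and satisfy $h_1,h_2<0$.

With the output weights $(0,2,-1)$, an input is negative iff $e^W+e^{W-V+\ln2}<1$. Take the two exponents to be large multiples of the left sides of (14). We obtain a consistent network whenever two linear inequalities single out $S$ among the binary vectors of $\mathcal A$.

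(a) If $d\le2$, then $\mathcal A$ contains at most one binary vector outside $S$, and one inequality removes it.

(b) It remains to treat $d=3$. Up to symmetries of the cube, the three determining coordinates of $S$ form one of the sets

$$\{000,100,010,001\},\quad\{000,100,110,111\},\quad\{000,100,010,111\},\quad\{000,011,101,110\}.$$

The first three are singled out by $x_1+x_2+x_3\le1$, by $x_1\ge x_2\ge x_3$, and by $x_1+x_2-1\le x_3\le(x_1+x_2)/2$. In the last case, any further binary vector of $\mathcal A$ is half the sum of $S$ minus a member of $S$. If there is none, we are done.

Otherwise $S$ is a quadruple. After complementing some inputs, $S$ consists of $0$ and the indicator vectors of the pairwise unions of three disjoint non-empty groups of inputs. Give the inputs in each group generic positive weights with sum $1$, and give all other inputs the weight $3$. The weighted sum $t(x)\ge0$ then lies in $\{0,2\}$ exactly for $x\in S$.

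Use the output weights $(-1,-1,3)$. They give $K=\{V\ge f(W)\}$ with the bounded function $f(W)=\ln(1+2e^W)-\ln(2+e^W)$, whose derivative is positive, even and strictly decreasing in $|W|$. The tangent at $W=1$ meets the graph again at a single point $w<-1$, and lies strictly above it for all $W>w$, $W\ne1$. Map $t$ affinely onto this tangent so that $t=0$ gives $W=w$ and $t=2$ gives $W=1$. Decreasing the bias of $V$ slightly gives a consistent network.

(c) A threshold output node with two inputs cannot compute XOR or its negation. So either the positive or the negative inputs form an intersection of two half-spaces. In the first case, try all distributions of the negative examples between the two half-spaces and solve linear programs. In the second case, (14) shows that only the at most $2^{r-1}$ examples in $\mathcal A$ matter, and we try all distributions of the positive ones among them.

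(d) The examples in $\mathcal A$, restricted to $d$ determining coordinates, form one of finitely many training sets. For each solvable one, store a consistent network with rational weights, with no example mapped to $\partial K$, and with some $c_I>0$. If there is a positive example, such a network is obtained by increasing $u_0$ slightly and perturbing the weights. Otherwise it is trivial to find one.

Add $Lg$ to $z_l$ for $l\in I$, and add $-Lg$ for $l\notin I$. Add a hidden node computing $\sigma(-L(2g+1))$, with the output weight $2(1+\sum_{l=0}^k|u_l|)$. Let $L$ be a sufficiently large constant. The examples with $g=0$ keep their classification. For $g\ge1$, the old part of the output sum is close to $c_I>0$ and the new part is positive. For $g\le-1$, the new node outweighs all the others. □

## 7 Conclusions

We have shown that a constant number of exceptions makes it NP-hard to train a sigmoid network with one hidden layer of any fixed width $k\ge2$. In Šíma's model the exact number is four. The 3-node threshold network has no such instances unless $P=NP$, so this difficulty is not inherited from the discrete model. Theorem 4(d) supports Šíma's suggestion that constructive learning may be a way out, since here a single additional node removes the difficulty.

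Several questions remain. For the unrestricted 3-node network, we know only that the least hard value of $r$ lies between 5 and 16. Lemma 6 rests on compactness and gives no explicit bound on $r(k)$. Finally, the networks that we construct separate the examples with very small margins, and our results do not address training with a prescribed margin and bounded weights.
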